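# The Continuous-Trading Limit of the Reinforcement Learning Kelly Strategy

Claude

*Autonomous unpublished manuscript*

The reinforcement learning (RL) Kelly strategy is derived in continuous time, but it is learned and traded on a grid. We find the limit of its wealth as the grid is refined, with learning rates proportional to the mesh. Although the stock price is continuous, the limit has jumps. At each jump the investor plays an instantaneous lottery from a universal one-parameter family, and a fair coin decides whether she is long or short afterwards. For two of the three RL Kelly algorithms the lottery is fair and can take all of her wealth. For the third it is a sure loss.

**Keywords:** Kelly criterion; reinforcement learning; Newton's method; Boole transformation; Lévy process; ruin.

**JEL Classification:** G11, C61, C63

## 1. Introduction

The Kelly criterion asks an investor to maximize the expected logarithm of her wealth. The optimal portfolio depends on an expected return that is hard to estimate. Jiang *et al.* (2022) approach this difficulty through the exploratory control framework of Wang *et al.* (2020). They derive Gaussian optimal policies and give three online algorithms for learning them. In every trading period, each algorithm takes one gradient step on a temporal difference (TD) error. It then revises the mean of the policy by a formula that the authors describe as heuristic.

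In this paper, we ask what wealth process these algorithms generate when trading becomes continuous. One would expect the exploratory diffusion, with its parameters following a gradient flow. We show that this is correct only up to a random time.

The reason lies in the formula for the mean, which is one step of Newton's method for a square root. The number under the root is the current estimate of the squared Kelly portion, and nothing keeps it positive. When it turns negative, the iteration becomes chaotic and leverage acquires Cauchy tails. In the limit, the whole chaotic episode takes no time and leaves a jump in wealth. We identify the law of the jump and prove convergence over the entire horizon for all three algorithms (Theorem 4.2). The limit has expected log-wealth $-\infty$ in every Black–Scholes market and at every horizon, even if learning starts from the true parameters (Corollary 4.3).

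The closest results on continuous-time limits in RL concern a policy that is fixed in advance. Bender and Thuan (2023) obtain exploratory wealth dynamics from discrete sampling, and Jia *et al.* (2025) prove convergence for general diffusions at an optimal rate. Jia and Zhou (2022) show that minimizing the mean squared TD error can produce the wrong value function, which is a different defect from the one studied here. We know of no earlier analysis of the RL Kelly recursion.

Several of our ingredients are classical. Newton's iteration for $\sqrt{-1}$ is the Boole transformation. It is conjugate to angle doubling and maps Cauchy laws to Cauchy laws (Letac 1977, Strang 1991, Chin *et al.* 2019). Lévy limits driven by chaotic maps are studied by Gottwald and Melbourne (2013), Chevyrev *et al.* (2020) and Freitas *et al.* (2023). Our problem differs from theirs in three respects. First, their fast map is autonomous, whereas here each large position changes wealth, and wealth changes the map. We control this feedback by an expansion estimate in the spirit of Dolgopyat (2005), adapted to an unbounded observable. Second, the whole episode takes place in a shrinking neighbourhood of the parameter value at which the map degenerates. Third, we must determine when the episode ends and which square root is then selected.

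Section 2 puts the three algorithms in a common form. Section 3 describes the lottery, and section 4 gives the limit theorem and its consequences. Section 5 concludes. Proofs are in Appendix A, and the coefficients of the algorithms are computed in Appendix B.

## 2. The RL Kelly Algorithms

The discounted stock has return $\rho\sigma\,dt+\sigma\,dW_t$, where $\rho\in\mathbb R$ and $\sigma>0$. The horizon is $T$ and the trading dates are $t_n=nh$. Write $x_n$ for discounted wealth and $L_n=\log x_n$.

We keep the numbering of Jiang *et al.* (2022). Algorithm 1 controls the amount invested, Algorithm 2 controls the portion, and Algorithm 3 controls the amount with a power-decaying temperature. Let $b_n$ be the mean portion at date $t_n$, which is their $\beta_1$. Let $p_n$ collect the parameters updated by gradient descent, namely those of the value function and the entropy parameter $\beta_2$.

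At $t_n$ the investor draws a portion $z_n$ from her policy and maintains it until $t_{n+1}$. Thus

$$
z_n=b_n+\sqrt{v(t_n,p_n)}\,\eta_{n+1},\qquad 
\Delta_{n+1}:=L_{n+1}-L_n=\Big(\rho\sigma z_n-\tfrac12\sigma^2z_n^2\Big)h+\sigma z_n\sqrt h\,\xi_{n+1}, \tag{1}
$$

where the $\xi_n,\eta_n$ are independent standard normal variables and $v>0$ is smooth. Wealth is strictly positive for every $h$.

We take the learning rates to be $\theta_\alpha=\gamma_\alpha h$ and $\theta_\beta=\gamma_\beta h$, with $\gamma_\alpha>0$ and $\gamma_\beta\ge0$. This keeps the speed of learning per unit of time fixed. The default values of Jiang *et al.* (2022) correspond to $\gamma_\alpha=\gamma_\beta=0.126$. Appendix B shows that each algorithm then reads

$$
q_{n+1}=q_n+g_n\Delta_{n+1}+hH_n(L_n,p_n,q_n),\qquad p_{n+1}=p_n+hq_{n+1}, \tag{2}
$$

$$
b_{n+1}=\frac12\Big(b_n+\frac{c(p_{n+1})}{b_n}\Big),\qquad c(p)=y(p)\,e^{-2\beta_2}, \tag{3}
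$$

with $q_0=0$. Here $y$ and $H_n$ are affine. The vector $g_n$ and the coefficients of $H_n$ are within $O(h)$ of smooth functions $g$ and $H$ evaluated at $t_n$. Moreover,

$$
\kappa(t):=\nabla y\cdot g(t)\neq0\qquad\text{for }t\in(0,T]. \tag{4}
$$

The sign $\varsigma$ of $\kappa$ is $-1$ for Algorithm 1 and $+1$ for Algorithms 2 and 3.

The algorithms are initialized from estimates $\hat\rho\ne0$ and $\hat\sigma>0$, which we hold fixed. This gives $b_0=\hat\rho/\hat\sigma$ and $c(p_0)=b_0^2>0$.

## 3. The Lottery

### 3.1. *Motivation*

This subsection is informal. While $c>0$, the update (3) preserves the sign of $b_n$ and keeps $|b_n|$ close to $\sqrt c$. If instead $c=-a<0$, the substitution $b=\sqrt a\cot\varphi$ turns (3) into $\varphi\mapsto2\varphi$. Leverage then behaves like a Cauchy variable of scale $\sqrt a$.

A time $s$ after $c$ crosses zero, $a$ is of order $s$ and $s/h$ positions have been taken. The largest is of order $s^{3/2}/h$. By (1), a position of order $h^{-1/2}$ changes log-wealth by order one, and such positions appear when $s\approx h^{1/3}$.

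These gains and losses change the velocity of $c$ through (2). The episode ends when the integral of that velocity returns to zero.

### 3.2. *Definition and Properties*

Let $\Lambda$ be the subordinator with $\mathbb Ee^{-\vartheta\Lambda_s}=e^{-s\sqrt{2\vartheta}}$, and let $\widetilde W$ be an independent Brownian motion. Set

$$
J_s=\widetilde W_{\Lambda_s}-\tfrac12\Lambda_s,\qquad\text{so that}\qquad \mathbb Ee^{iuJ_s}=e^{-s\sqrt{u^2+iu}}. \tag{5}
$$

This is a boundary case of the normal inverse Gaussian processes of Barndorff-Nielsen (1998). It satisfies $J_s\to-\infty$, and we put $J_\infty=-\infty$.

For a *deficit* $D>0$, define

$$
\zeta=\inf\Big\{s>0:\int_0^s(\varsigma J_u-D)\,du=0\Big\}. \tag{6}
$$

The *lottery with deficit $D$* multiplies wealth by $e^{J_\zeta}$. On $\{\zeta<\infty\}$, its *exit speed* is $D^+=\varsigma J_\zeta-D$. We call $D$ *regular* if, almost surely on $\{\zeta<\infty\}$, $J$ is continuous at $\zeta$ and $D^+>0$.

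**PROPOSITION 3.1**

*(a) Lebesgue almost every $D>0$ is regular. For Borel sets $B\subset(0,\infty)$,*

$$
\int_0^\infty \mathbb P_D(\zeta<\infty,\ D^+\in B)\,D\,dD\le\int_Bx\,dx. \tag{7}
$$

*(b) If $\varsigma=1$ and $D$ is regular, then $\mathbb Ee^{J_\zeta}=1$. The factor $e^{J_\zeta}$ is either zero or greater than $e^D$, and it is zero with probability greater than $1-e^{-D}$.*

*(c) If $\varsigma=-1$ and $D$ is regular, then $0<e^{J_\zeta}<e^{-D}$ almost surely, and $\mathbb EJ_\zeta=-\infty$.*

*Proof.* See Appendix A.1. □

## 4. The Continuous-Trading Limit

### 4.1. *Limit Wealth Process*

Start from $(L,p,q)=(\log x_0,p_0,0)$ and the sign $\iota=\operatorname{sign}b_0$. While $y(p_t)>0$, put $b_t=\iota\sqrt{c(p_t)}$ and $v_t=v(t,p_t)$, and let

$$
\begin{aligned}
dL_t&=\Big(\rho\sigma b_t-\tfrac12\sigma^2(b_t^2+v_t)\Big)dt+\sigma\sqrt{b_t^2+v_t}\;d\overline W_t,\\
dq_t&=g(t)\,dL_t+H(t,L_t,p_t,q_t)\,dt,\qquad dp_t=q_t\,dt,
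\end{aligned} \tag{8}
$$

where $\overline W$ is a Brownian motion. The diffusion coefficient is positive and locally Lipschitz. By Girsanov's theorem, (8) is therefore well posed in law up to explosion.

Whenever $y(p_t)$ reaches zero, at a time $\tau$ say, an independent lottery is played with deficit

$$
D=-\nabla y\cdot q_{\tau-}\,/\,|\kappa(\tau)|. \tag{9}
$$

Then $L$ jumps by $J_\zeta$, $q$ jumps by $g(\tau)J_\zeta$, and $\iota$ is replaced by an independent fair sign. If $\zeta<\infty$, then $y(p_t)$ leaves zero with velocity $|\kappa(\tau)|D^+$ and (8) resumes.

The limit wealth is $X_t=e^{L_t}$. We set $X=0$ from the time at which $L$ ceases to be bounded.

**PROPOSITION 4.1** *The process $X$ is well defined on $[0,T]$. More precisely:*

*(a) almost surely, every deficit is positive and regular, and only finitely many lotteries occur while $L$ stays in a bounded set;*

*(b) any given time is almost surely not a lottery time;*

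*(c) $e^{-\rho^2t/2}\sqrt{X_t}$ is a supermartingale, so $L$ can become unbounded only by jumping or tending to $-\infty$.*

*Proof.* See Appendix A.2. □

### 4.2. *Convergence and Consequences*

**THEOREM 4.2** *For each of the three algorithms and all $s_1,\dots,s_k\in[0,T]$,*

$$
\big(x_{\lfloor s_1/h\rfloor},\dots,x_{\lfloor s_k/h\rfloor}\big)\ \Rightarrow\ \big(X_{s_1},\dots,X_{s_k}\big)\qquad\text{as }h\to0 .
$$

*Proof.* See Appendices A.3–A.5. □

Let $\tau_1$ and $D_1$ be the time and deficit of the first lottery.

**COROLLARY 4.3** *The following hold for all market parameters, initial estimates and horizons.*

*(a) $\mathbb P(\tau_1<T)>0$ and $\mathbb E\log X_T=-\infty$.*

*(b) For Algorithms 2 and 3 and every $\varepsilon>0$,*

$$
\liminf_{h\to0}\mathbb P\big(x_{\lfloor T/h\rfloor}<\varepsilon\big)\ge\mathbb P(X_T=0)\ge\mathbb E\big[1-e^{-D_1};\ \tau_1<T\big]>0 .
$$

*(c) For Algorithm 2 with temperature $\lambda$, a lottery at time $\tau$ has deficit $D=\log(x_0e^{-\lambda\tau/2}/X_{\tau-})$. It either ruins the investor or lifts her wealth above $x_0e^{-\lambda\tau/2}$.*

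*(d) Run Algorithm 2 on $[0,\infty)$ with known volatility, that is, with $\hat\sigma=\sigma$ and $\gamma_\beta=0$. If $\rho\hat\rho\le0$, then $\tau_1<\infty$ almost surely.*

*Proof.* See Appendix A.6. □

*Remark 1*

(a) Given the deficit, the lottery does not depend on the market, the temperature or the learning rates. These determine only when lotteries occur and with what deficits.

(b) Algorithm 1 lowers $y$ after gains, so it can leave the chaotic regime only by losing money. Its lottery is an instantaneous version of the suicide strategies of Harrison and Pliska (1981).

(c) A positive floor on $c$ would exclude the chaotic regime, but (3) could then never change the sign of the mean position. In the limit, a wrong initial sign can be corrected only by playing a lottery.

## 5. Conclusion

Under continuous trading, the RL Kelly algorithms generate the exploratory diffusion interrupted by lotteries. The lotteries come from the update of the policy mean. They are therefore invisible to a discretization analysis that holds the policy fixed.

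Our result is asymptotic and has no rate, so it does not quantify the risk under daily trading. It also uses the accounting rule (1), whereas the simulations of Jiang *et al.* (2022) allow wealth to become negative and then reflect it. That variant remains open, as do learning rates that stay fixed as $h\to0$ and a closed form for the ruin probability of the lottery.

## Appendix A: Proofs of Results

### A.1. *Proof of Proposition 3.1*

(a) Fix a path of $J$ and put $I(s)=\varsigma\int_0^sJ_u\,du$. Consider the times at which $I$ meets a line $A_0+A_1s$. The area formula for Lipschitz functions gives, for $G\ge0$,

$$
\iint\sum_{s:\,I(s)=A_0+A_1s}G(s,\varsigma J_s-A_1)\,dA_0\,dA_1=\iint G(s,x)\,|x|\,dx\,ds. \tag{A1}
$$

It also shows that, for almost every line, every meeting occurs at a continuity point of $J$ and has nonzero relative slope $\varsigma J_s-A_1$.

Suppose a meeting at time $s$ has relative slope $-D$. The next one occurs at $s+\zeta$ and has relative slope $D^+$, both computed from the copy $J_{s+\cdot}-J_s$ of $J$. Taking expectations in (A1) therefore shows that irregular deficits form a null set.

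Distinct meetings have distinct successors. Count the meetings in $[0,S]$ whose successor arrives within time $U$ with relative slope in $B$. By (A1),

$$
S\int_0^\infty\mathbb P_D(\zeta\le U,\ D^+\in B)\,D\,dD\le(S+U)\int_Bx\,dx .
$$

Let $S\to\infty$ and then $U\to\infty$.

(b) The process $e^{J}$ is a mean-one martingale. By (5), under the measure with this density process, $J$ has the original law of $-J$. It then tends to $+\infty$, so $\zeta$ is finite under the new measure. Hence $\mathbb E[e^{J_\zeta};\zeta<\infty]=1$. The remaining claims follow from $J_\zeta>D$ on $\{\zeta<\infty\}$.

(c) Since $-J\to\infty$, we have $\zeta<\infty$ and $J_\zeta<-D$. Separate the jumps of $J$ below $-4D$ from the rest of $J$. For small $s_0$, the rest stays within $D/2$ of zero on $[0,2s_0]$ with positive probability. Suppose in addition that exactly one separated jump occurs in $[0,2s_0]$, that it occurs before $s_0$, and that its size is $-x$. Then $\zeta\le2s_0$ and $J_\zeta\le-x+D/2$. The Lévy measure of $(-\infty,-x)$ is of order $x^{-1/2}$ for large $x$, so $\mathbb EJ_\zeta=-\infty$. □

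### A.2. *Proof of Proposition 4.1*

(a) We first study a model process. It is an integrated Brownian motion on $[0,\infty)$ that, on hitting zero with speed $D$, leaves with speed $D^+$, or is killed if $\zeta=\infty$. Jacob (2012) studies the analogous model with a fixed restitution coefficient.

We use two facts about integrated Brownian motion. From a positive position, it hits zero with a speed that has a density (Lachal 1991). From position zero and speed $V_0>0$, the ratio of the next hitting speed to $V_0$ has density (McKean 1963)

$$
\frac3{2\pi}\frac{x^{3/2}}{1+x^3}\le\frac{3x}{2\pi}.
$$

All deficits of the model are therefore positive and regular. By (7), the next outgoing speed $V_1$ has a sub-probability density at most $C_0x$, where $C_0=3/(2\pi V_0^2)$. Put $1/V_1=0$ on killing. The expectation of $1/V_1$ is largest when the density equals $C_0x$ on $(0,\sqrt{2/C_0})$, so

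$$
\mathbb E[1/V_1]\le\sqrt{2C_0}=\sqrt{3/\pi}\;V_0^{-1}.
$$

Since $3<\pi$, the model is killed or its successive outgoing speeds tend to infinity.

We now compare (8) with the model. Integration by parts and Gronwall's lemma show that $(p,q)$ is bounded while $L$ is. Define

$$
\Sigma=\sigma\sqrt{c+v},\qquad \Upsilon=\frac{y\,\Sigma^2}{|\kappa|},\qquad \Omega=|\Sigma\,\nabla_p\Upsilon\cdot g|^{2/3},\qquad V=\frac{\partial_t\Upsilon+\nabla_p\Upsilon\cdot q}{\Omega}.
$$

On $\{y=0\}$ we have $\Omega=\Sigma^2>0$ and $V=\nabla y\cdot q/|\kappa|$. A lottery thus changes $V$ from $-D$ to $D^+$.

Consider the region where $|L|\le M$, $t\ge1/M$ and $y\le y_*$, with $y_*$ small enough to keep $\Omega$ bounded away from zero. Between lotteries in this region, $d\Upsilon=V\Omega\,dt$, $d\langle V\rangle=\Omega\,dt$, and $V$ has bounded drift. After the time change $\int\Omega\,dt$ and an equivalent change of measure, $(\Upsilon,V)$ is a copy of the model until the region is left.

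While $L$ is bounded, each lottery time, and a first accumulation point of such times, is preceded by an interval spent in such a region. Start the comparison at the rational times with $y>0$. Since $V$ is bounded in the region, (a) follows.

(b) Continue a diffusion segment past $y=0$ by replacing $c$ with $c^+=\max(c,0)$. After localization, $y(p_t)$ equals a quantity known at time $t-\varepsilon$, plus

$$
\kappa(t)\,\Sigma_{t-\varepsilon}\int_{t-\varepsilon}^t(\overline W_u-\overline W_{t-\varepsilon})\,du+o_{\mathbb P}(\varepsilon^{3/2}).
$$

The main term is conditionally Gaussian with standard deviation of order $\varepsilon^{3/2}$. Hence $\mathbb P(y(p_t)=0)=0$.

(c) The relative drift of $\sqrt X$ in (8) is $\frac12\rho\sigma b-\frac18\sigma^2(b^2+v)\le\frac12\rho^2$. At a lottery, $\mathbb Ee^{J_\zeta/2}\le1$. Localization and Fatou's lemma finish the proof. □

### A.3. *Two Lemmas on the Chaotic Regime*

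Put

$$
r=\lceil\log^2h\rceil,\qquad \ell=r^2,\qquad R=rh^{-1/2},\qquad \epsilon=h^{1/25}.
$$

We write $A\preceq B$ if $|A|\le r^CB$ for some constant $C$ and all small $h$. Let $c_n=c(p_n)$, $a_n=-c_n$ and $v_n=v(t_n,p_n)$, and let $(\mathcal F_n)$ be the filtration of the noises. When $a_n>0$, write $b_n=\sqrt{a_n}\cot\varphi_n$.

Fix $t^\circ\in(0,T)$ and $p^\circ$ with $y(p^\circ)=0$, and put $\kappa^\circ=|\nabla c(p^\circ)\cdot g(t^\circ)|>0$. Fix a small neighbourhood of $(t^\circ,p^\circ)$ on which $|c|\le1$ and $|\nabla c\cdot g|\ge\kappa^\circ/2$. The state at index $m$ is *deep* if $(t_m,p_m)$ lies in this neighbourhood and

$$
|L_m|+|q_m|\le r^2,\qquad a_m\ge\tfrac12h^{0.9},\qquad h^3\le|b_m|\le R .
$$

The *truncated scheme* replaces $b_n$ in (1), but not in (3), by $\chi(b_n)$. Here $\chi(b)=b$ for $|b|\le R$, and $\chi(b)=R^2/b$ otherwise. Both lemmas concern this scheme started from a deep state, with $a=a_m$. All estimates are uniform over such states.

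**LEMMA A.1** *There are a $\sigma$-field $\mathcal G\supset\sigma(\xi_n:n\ge m+3)$, an event $G\in\mathcal G$ with $\mathbb P(G^c)=O(h^2)$, and a random variable $\psi$, such that on $G$:*

*(a) given $\mathcal G$, each of $\varphi_{m+r}$ and $\psi$ has density $(1+O(\epsilon))/\pi$ modulo $\pi$;*

*(b) $|b_{m+r+j}-\sqrt a\cot2^j\psi|\le\epsilon\sqrt a/|\sin2^j\psi|$ for $0\le j\le\ell-r$.*

*Proof. Step 1: conditioning.* Partition $\mathbb R$ into intervals of length $h^4$. Let $\mathcal G$ be generated by $z_m$, $z_{m+1}$, the sum $\Delta_{m+1}+\Delta_{m+2}$, the interval containing $\Delta_{m+1}$, and all noises of index at least $m+3$. Given $\mathcal G$, everything is a function of $\Delta_{m+1}$ on one interval, which we call the fibre. Primes denote derivatives along the fibre.

Let $G$ be the event that $|z_m|,|z_{m+1}|\ge h^2$ and that, at some point of the fibre, all noises with index in $(m,m+\ell]$ are at most $r$ in modulus. Then $\mathbb P(G^c)=O(h^2)$.

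On $G$, the derivatives of $\xi_{m+1}$ and $\xi_{m+2}$ are $O(h^{-5/2})$. That of $\eta_{m+2}$ is $O(h^{-2})$, because $b_{m+1}'=c_{m+1}'/(2b_m)$. So the noises are bounded by $2r$ on the whole fibre. The conditional density of $\Delta_{m+1}$ is proportional to

$$
v_{m+1}^{-1/2}\exp\big\{-\tfrac12(\xi_{m+1}^2+\xi_{m+2}^2+\eta_{m+2}^2)\big\},
$$

and is therefore constant up to a factor $1+O(h)$.

By truncation, each increment of $L$ is $O(r^2)$. Up to index $m+\ell$ we consequently have

$$
L_n,\,q_n\preceq1,\qquad p_n-p_m,\ a_n-a\preceq h,\qquad e_n:=\tfrac12\log(a_{n+1}/a_n)\preceq h^{0.1}.
$$

*Step 2: expansion.* Let $\Theta(\cdot,s)$ be the increasing diffeomorphism of $\mathbb R$ that fixes $\frac\pi2\mathbb Z$ and satisfies $\tan\Theta(\varphi,s)=\exp(s)\tan\varphi$. By (3), we may lift the angles to $\mathbb R$ so that $\varphi_{n+1}=2\Theta(\varphi_n,e_n)$. Put $\nu_n=\partial_\varphi\Theta(\varphi_n,e_n)$, so that $|\log\nu_n|\le|e_n|$. Direct differentiation gives

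$$
\sin\varphi_{n+1}=2\nu_n\sin\varphi_n\cos\varphi_n,\qquad 
\varphi_{n+1}'=2\nu_n\big(\varphi_n'+e_n'\sin\varphi_n\cos\varphi_n\big). \tag{A2}
$$

The angles and $(L_n,p_n,q_n)$ are Lipschitz on the fibre, and derivatives are understood almost everywhere.

Let $U_n=|\varphi_n'/\sin\varphi_n|$. Then (A2) gives $U_{n+1}\ge U_n-|e_n'|$. Since $\varphi_m'=0$, we also have $U_{m+1}=|e_m'|\asymp h/a$. From $a_{n+1}-a_n=c(p_n)-c(p_n+hq_{n+1})$ we obtain

$$
e_n'=\frac{(a_{n+1}-a_n)'}{2a_{n+1}}-\frac{a_n'(a_{n+1}-a_n)}{2a_na_{n+1}}\preceq\frac ha\Big(|q_{n+1}'|+\frac{|p_n'|}a\Big). \tag{A3}
$$

We claim that, for $m<n<m+\ell$,

$$
|p_n'|\le r\,a\,U_n,\qquad |e_n'|\le h^{1/20}U_n. \tag{A4}
$$

The first bound holds at $m+1$, since $p_{m+1}'=hg_m$. Because $\Delta_{m+1}+\Delta_{m+2}$ is fixed, we also have $L_{m+2}'=0$ and $q_{m+2}'=O(h)$.

Assume the first bound through index $n$ and the second through $n-1$. Then $U_j\le2U_n$ for $m<j\le n$. For $m+2\le j\le n$, we have the three estimates

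$$
|b_j'|\le\sqrt{a_j+b_j^2}\,\big(U_j+C|p_j'|/a\big),\qquad |\chi'(b_j)|\sqrt{a_j+b_j^2}\le2R,\qquad \frac{\partial\Delta_{j+1}}{\partial z_j}=O(r\sqrt h),
$$

where $\chi'$ is the ordinary derivative of $\chi$. Together with $v_j'=O(|p_j'|)$, they give $\Delta_{j+1}'\preceq U_j$.

Summing (2) yields $L_j',q_j'\preceq U_n$ for $m+2\le j\le n+1$. Now (A3) gives $e_n'\preceq h^{0.1}U_n$, which implies the second bound at $n$. Also $|p_{n+1}'|\le Ch+r^ChU_n\le CaU_n$, which implies the first bound at $n+1$. The constants do not depend on $n$, so (A4) is proved.

By (A2) and (A4),

$$
\varphi_n'=2^{\,n-m-1}\varphi_{m+1}'\,\big(1+O(\ell h^{1/20})\big),\qquad m<n\le m+\ell. \tag{A5}
$$

Here $\varphi_{m+1}'=e_m'\nu_m\sin2\varphi_m$ is constant on the fibre up to a factor $1+O(h^{1/20})$. Its modulus is at least $h^4/C$, since $|\sin2\varphi_m|\ge h^3$.

Define $\psi=2^{r-\ell}\varphi_{m+\ell}$. By (A5), both $\varphi_{m+r}$ and $\psi$ have derivatives that are constant up to a factor $1+O(\epsilon)$. Each sweeps an interval of length at least $2^rh^8/C$, which exceeds every power of $1/h$. This proves (a).

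*Step 3: comparison with exact doubling.* Freeze the $e_n$ at their realized values. The map taking $\varphi_{m+r+j}$ to $2^j\psi$ then fixes $\pi\mathbb Z$ and has derivative $1+O(h^{1/20})$. Hence

$$
\varphi_{m+r+j}-2^j\psi=O\big(h^{1/20}|\sin2^j\psi|\big).
$$

The identity $\cot A-\cot B=\sin(B-A)/(\sin A\sin B)$ gives (b). □

Put $w_n=\sigma\sqrt h\,b_n$. Part (a) of the lemma implies that, for $x>0$,

$$
\mathbb P(|w_{m+r}|>x)\le C\sqrt{ha}/x+Ch^2,\qquad \mathbb P(|b_{m+r}|<h^3)\le Ch^2. \tag{A6}
$$

**LEMMA A.2** *Let $Y=\sum_{n=m+r}^{m+\ell-1}\big(w_n\xi_{n+1}-\frac12w_n^2\big)$. For each real $u$,*

$$
\mathbb Ee^{iuY}=1-\ell\sigma\sqrt{\frac{2ha}{3\pi}}\,\Big(\sqrt{u^2+iu}+o(1)\Big).
$$

*Proof.* Assume $u\ne0$. Put $\delta=\sigma\sqrt{ha}$, $k=\ell-r$ and $\vartheta=(u^2+iu)/2$. Let $\overline Y$ be the sum obtained by replacing $w_{m+r+j}$ with $\delta\cot2^j\psi$. Let $Z=\max_{j<k}\delta/|\sin2^j\psi|$, so that $\mathbb P(G,\,Z>x)\le C\ell\delta/x$.

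On $G$ we have $Y-\overline Y\preceq\epsilon(Z+Z^2)$ and $\overline Y\preceq Z+Z^2$. Therefore

$$
\mathbb E\big[1\wedge|Y-\overline Y|;\,G\big]\preceq\sqrt\epsilon\,\delta,\qquad \mathbb E\big[1\wedge|\overline Y|;\,G\big]\preceq\delta .
$$

At a cost $o(\delta)$ in $\mathbb E[1-e^{iuY}]$, we may thus replace $Y$ by $\overline Y$, make $\psi$ uniform and independent of $\mathcal G$, and ignore $G^c$. Integrating out the $\xi_n$ leaves

$$
\mathbb E\Big[1-\prod_{j<k}\omega_j\Big]=\sum_{j<k}\mathbb E\Big[(1-\omega_0)\prod_{i=1}^{j}\omega_i\Big],\qquad \omega_i=\exp(-\vartheta\delta^2\cot^22^i\psi). \tag{A7}
$$

The equality follows by telescoping and the invariance of the uniform law under doubling.

The variable $w=\delta\cot\psi$ has density $\delta/(\pi(\delta^2+w^2))$, so each term in (A7) is $O(\delta)$. To find its limit, restrict $\psi$ to $\delta/A\le|\psi|\le A\delta$ for a fixed $A$.

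For fixed $i$, $\delta\cot2^i\psi\to2^{-i}w$. This quantity is bounded by $2^{-i}A$ as long as $2^iA\delta\le\pi/2$. For larger $i$, the conditional density of $2^i\psi$ modulo $\pi$ is bounded by a constant $C_A$. The conditional expectation of $1\wedge\delta^2\cot^22^i\psi$ is then $O(C_A\delta)$.

Since $k\delta\to0$, it follows that $\sum_{i=1}^j\delta^2\cot^22^i\psi\to w^2/3$ locally in measure whenever $j\to\infty$ with $j<k$. By dominated convergence, the $j$th term of (A7), divided by $\delta$, tends to

$$
\frac1\pi\int_{\mathbb R}\frac{e^{-\vartheta w^2/3}-e^{-4\vartheta w^2/3}}{w^2}\,dw=2\sqrt{\frac{\vartheta}{3\pi}} .
$$

Sum over $j$ and use $k/\ell\to1$. □

### A.4. *Passage Through the Chaotic Regime*

**PROPOSITION A.3** *Start (1)–(3) at an index $n_0$ from deterministic states satisfying*

$$
(t_{n_0},L_{n_0},p_{n_0},q_{n_0})\to(t^\circ,L^\circ,p^\circ,q^\circ),\qquad \tfrac12h^{0.95}\le c_{n_0}\le h^{0.95},\qquad \sqrt{c_{n_0}}\le|b_{n_0}|\le1 .
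$$

*Suppose that $D=-\nabla y\cdot q^\circ/|\kappa(t^\circ)|$ is positive and regular. Let $S>0$ satisfy $\mathbb P(\zeta=S)=0$. Then there are a stopping index $n_2$ and an event $E\in\mathcal F_{n_2}$ such that:*

*(a) in probability, $t_{n_2}\to t^\circ$, $p_{n_2}\to p^\circ$ and $q_{n_2}-g(t^\circ)(L_{n_2}-L^\circ)\to q^\circ$;*

*(b) $(L_{n_2}-L^\circ,\ 1_E\operatorname{sign}b_{n_2})\Rightarrow(J_{\zeta\wedge S},\ 1_{\{\zeta<S\}}\iota)$, where $\iota$ is a fair sign independent of $J$;*

*(c) on $E$, $c_{n_2}>h^{0.95}$ and $\sqrt{c_{n_2}}\le|b_{n_2}|\le1$.*

*Proof. Step 1: entrance.* Let $n_1=n_0+\lceil h^{-1/9}\rceil$. We show that, with probability tending to one,

$$
h^{6/5}\le|b_n|\le h^{-1/3}\qquad\text{for }n_0\le n\le n_1+r. \tag{A8}
$$

We may discard the event that a noise exceeds $r$ in modulus. Until (A8) fails, $L$ moves in total by $O(rh^{1/6-1/9})=o(1)$. Hence $c_{n+1}-c_n=-h\kappa^\circ(D+o(1))$ and $c_n=O(h^{8/9})$. Since $8/9-6/5>-1/3$, (3) shows that the upper bound in (A8) cannot be the first to fail.

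Failure of the lower bound at $n+1$ requires $|c_{n+1}+b_n^2|<2h^{6/5}|b_n|$, which forces $b_n=O(h^{4/9})$. As $|\partial c_{n+1}/\partial\Delta_{n+1}|\asymp h$, this confines $\xi_{n+1}$ to an interval of length

$$
O\big(h^{6/5+4/9-3/2}/|z_n|\big)=O\big(h^{13/90}/|z_n|\big).
$$

The conditional density of $z_n$ is bounded, so the conditional probability of failure is $\preceq h^{13/90}$. There are $O(h^{-10/90})$ steps, which proves (A8).

Thus $L_{n_1}-L_{n_0}\to0$ and $a_{n_1}\sim\kappa^\circ Dh^{8/9}\gg h^{0.9}$.

*Step 2: the Lévy limit.* From $n_1$ on, run the truncated scheme. Call an index $n$ *bad* if $|b_n|\notin[h^3,R]$ or $|L_n-L_{n_0}|>r$. Let $N^\flat$ be the first bad index. The original and truncated schemes agree through $N^\flat$.

Divide time into blocks starting at $m_k=n_1+k\ell$, and define a clock by

$$
s_0=0,\qquad s_{k+1}-s_k=\ell\sigma\sqrt{2ha_{m_k}/(3\pi)} .
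$$

Let $K$ be the first $k$ for which $a_{m_k}\le h^{0.9}$, $s_k\ge S$ or $m_k\ge N^\flat$. Put $N=m_K$. Each completed block advances the clock by at least $\ell h^{0.95}/C$, so $h(N-n_0)=O(h^{0.05})$.

Let $\mathcal I=\{n:n_1\le n\le N+r,\ n<N^\flat\}$. Summation by parts in (2) gives, on $\mathcal I$,

$$
p_n-p_{n_0}\preceq h^{0.05},\qquad q_n-q_{n_0}-g_{n_0}(L_n-L_{n_0})\preceq h^{0.05}. \tag{A9}
$$

In particular, $a_n$ changes by $\preceq h$ over a block, and every state with index $n\le N$ in $\mathcal I$ is deep. The sum of $\sqrt{ha_n}$ over these indices is at most $CS+o(1)$, where $C$ does not depend on $S$.

Apply (A6) conditionally on $\mathcal F_{n-r}$, and use (A8) for the first $r$ indices. Call the first $r$ indices of each block its *gap*. For fixed $A>0$ we obtain

$$
\mathbb E\sum_{\mathcal I}(w_n^2\wedge A)\le CS\sqrt A+o(1),\qquad 
\mathbb E\sum_{\mathcal I}|w_n|\preceq1,\qquad 
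\mathbb E\sum_{\mathcal I\cap\,\text{gaps}}(w_n^2\wedge1)\to0. \tag{A10}
$$

Likewise, the probability that $N^\flat\le N+r$ because of the condition on $b_n$ is $O(S/r)+o(1)$.

By (1), for $n\in\mathcal I$,

$$
\Delta_{n+1}=w_n\xi_{n+1}-\tfrac12w_n^2+\sigma\sqrt{hv_n}\,\eta_{n+1}\xi_{n+1}+O\big(h(1+|b_n|)(1+\eta_{n+1}^2)\big).
$$

The partial sums of the last two terms tend to zero uniformly in probability. This follows from the bound on elapsed time and the second estimate in (A10).

The first estimate in (A10) and the martingale maximal inequality now show that $\max|L_n-L_{n_0}|$, taken up to $N^\flat\wedge(N+r)$, is tight. They also show that this maximum is small in probability when $S$ is small. Tightness gives $\mathbb P(N^\flat\le N+r)\to0$, so the truncation is asymptotically irrelevant.

Let $Y_k$ be the sum in Lemma A.2 for block $k$. By the third estimate in (A10),

$$
\max_{k\le K}\Big|L_{m_k}-L_{n_0}-\sum_{j<k}Y_j\Big|\to0\quad\text{in probability}. \tag{A11}
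$$

For $k\ge K$, continue with clock steps of length $h$ and let the $Y_k$ be independent increments of $J$ over these steps. Define $J^h_s=\sum_{k:\,s_{k+1}\le s}Y_k$.

The clock steps are predictable and uniformly small. By Lemma A.2,

$$
\prod_{j<k}\mathbb E[e^{iuY_j}\mid\mathcal F_{m_j}]=e^{-s_k\sqrt{u^2+iu}}+o(1)
$$

uniformly on bounded clock intervals. Dividing $\exp(iu\sum_{j<k}Y_j)$ by this product gives a martingale. By optional stopping, the increment of $J^h$ over clock time $s$ after any bounded stopping time has conditional characteristic function $e^{-s\sqrt{u^2+iu}}+o(1)$. This gives convergence of finite-dimensional laws and verifies the tightness criterion of Aldous (1978). Hence $J^h\Rightarrow J$ in the Skorokhod topology.

*Step 3: the end of the episode.* By (A9) and tightness,

$$
a_{n+1}-a_n=h\kappa^\circ\big(D-\varsigma(L_{n+1}-L_{n_0})+o_{\mathbb P}(1)\big)
$$

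uniformly for $n<N$. Multiply by $\frac32\sqrt{a_n}$ and sum, noting that $a_n$ is constant on each block up to a factor $1+o(1)$.

In this sum, $L_{n+1}$ may be replaced by its value at the start of the block. Indeed, after normalization the error is at most a constant times the largest clock step, which is $O(\ell\sqrt h)$, times $\sum|\Delta_n|$. It tends to zero by (A10). Using (A11) and $h^{-1/2}a_{n_1}^{3/2}\to0$, we obtain

$$
h^{-1/2}a_{m_k}^{3/2}=\frac{3\kappa^\circ}{2\sigma}\sqrt{\frac{3\pi}2}\int_0^{s_k}(D-\varsigma J^h_s)\,ds+o_{\mathbb P}(1) \tag{A12}
$$

uniformly in $k\le K$.

On a short initial clock interval, Step 2 shows that $|L_n-L_{n_0}|<D/2$ with high probability. There $a_n$ increases, so the threshold $h^{0.9}$ is not reached. Afterwards we use (A12). The limiting integral is positive on $(0,\zeta)$ and, by regularity, negative immediately after $\zeta$. The left side of (A12) is positive.

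Therefore, jointly with $J^h\Rightarrow J$, we have $s_K\Rightarrow\zeta\wedge S$, and the indicator of $E_0=\{a_N\le h^{0.9}\}$ converges to that of $\{\zeta<S\}$. Since $J$ is continuous at $\zeta\wedge S$, also $L_N-L_{n_0}\Rightarrow J_{\zeta\wedge S}$. Outside $E_0$, take $n_2=N$.

*Step 4: exit.* On $E_0$, put $m=N+r$. Then $a_m\sim h^{0.9}$, $L_m-L_N\to0$ and $\nabla c(p_m)\cdot q_m\Rightarrow\kappa^\circ D^+>0$. By Lemma A.1 applied at $N$,

$$
\mathbb P\Big(E_0,\ \max_{m\le n\le m+r}|b_n|>h^{1/4}\Big)\to0. \tag{A13}
$$

Condition on $\mathcal F_m$. By tightness we may suppose that $(L_m,q_m)$ is bounded, that $\nabla c(p_m)\cdot q_m$ is bounded away from zero, and that $h^3\le|b_m|\le h^{1/4}$. Set

$$
k=\Big\lceil\frac{2a_m}{h\,\nabla c(p_m)\cdot q_m}\Big\rceil\asymp h^{-0.1},\qquad n_2=m+k .
$$

Consider an auxiliary scheme in which the $z_n$ are independent $\mathcal N(0,v_m)$ variables, so that $b_n$ has no effect on $(L,p,q)$. While $|b_n|\le h^{1/4}$, it can be coupled with the true scheme with failure probability $O(h^{1/4})$ per step, or $O(h^{0.15})$ in total. In the auxiliary scheme, with probability tending to one, $c_n$ increases by steps of order $h$ and $c_{n_2}\sim h^{0.9}$.

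In view of (A13), it suffices to prove two facts about the auxiliary scheme:

(i) with probability tending to one, $|b_n|\le h^{1/4}$ for $m+r\le n\le n_2$;

(ii) the sign of $b_{n_2}$ is asymptotically fair.

We first show that adding $h^{10}$ times an independent standard Cauchy variable to $c_{m+1}$ alone changes the law of $\mathbf c=(c_{m+1},\dots,c_{m+k})$ by $o(1)$ in total variation.

Condition on the $z_n$, which we may assume satisfy $h\le|z_n|\le r$. The $\Delta_{m+i}$ are then independent Gaussian variables with standard deviations in $[\sigma h^{3/2},\sigma r\sqrt h]$, and the $p_{m+j}$ are affine in them. On the cube $\max_i|\Delta_{m+i}|\le h^{1/3}$,

$$
\frac{\partial c_{m+j}}{\partial\Delta_{m+i}}=h\,(\nabla c(p_m)\cdot g_m)\,\big(Q_{ji}+O(k^2h)\big),\qquad Q_{ji}=(j-i+1)^+ .
$$

The inverse of $Q$ is the second-difference matrix, whose norm is at most $4$. So the map $\Phi=Q^{-1}\mathbf c/(h\nabla c(p_m)\cdot g_m)$ has Jacobian matrix $I+O(k^3h)$ and second partial derivatives $O(k^2h)$. It is a diffeomorphism of the cube onto its image, and the transported density has logarithmic gradient $O(h^{-3})$.

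With probability tending to one, the increments lie in the concentric cube of half the size and the perturbation translates $\Phi$ by $O(h^8)$. This proves the total variation claim.

The $b_n$ are functions of $b_m$ and $\mathbf c$, so we may make this perturbation and condition on the unperturbed $\mathbf c$. Say that a variable is Cauchy with parameter $\omega$, where $\operatorname{Im}\omega>0$, if its density is $\operatorname{Im}\omega/(\pi|x-\omega|^2)$. For $a>0$, the map $b\mapsto\frac12(b-a/b)$ sends this law to the Cauchy law with parameter $\frac12(\omega-a/\omega)$ (Letac 1977). Hence $b_n$ is Cauchy, with parameter $\omega_n$ say, for $m<n\le n^*$. Here $n^*$ is the last index with $c_n<0$.

Let $\varrho_n$ be the hyperbolic distance from $\omega_n$ to $i\sqrt{a_n}$ in the upper half-plane. Then $\varrho_{m+1}=O(\log(1/h))$. The map above squares the ratio $(\omega-i\sqrt a)/(\omega+i\sqrt a)$. Consequently, during the first $r$ steps,

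$$
\varrho_{n+1}\le\log\cosh(\varrho_n+o(1)).
$$

The function $x-\log\cosh x$ is positive and increasing for $x>0$, and $r/\log(1/h)\to\infty$. Hence $\varrho_{m+r}\to0$.

Let $i\varpi_n$ be the orbit started from $i\sqrt{a_{m+r}}$ at index $m+r$. It is purely imaginary. By the Schwarz–Pick lemma, it stays within hyperbolic distance $o(1)$ of $\omega_n$. By Harnack's inequality, the density of $b_n$ is therefore within a factor $1+o(1)$ of the centred Cauchy density of scale $\varpi_n$.

Since $a_n$ decreases, we have $\varpi_n\ge\sqrt{a_n}$ and $\varpi_n/2\le\varpi_{n+1}\le\varpi_n\le2h^{0.45}$. Three conclusions follow:

- The probability that $|b_n|>h^{1/4}$ for some $n\in[m+r,n^*]$ is $O(kh^{0.2})=o(1)$.
- The sign of $b_{n^*}$ is asymptotically fair.
- Since $\varpi_{n^*}\ge\frac12\sqrt{a_{n^*-1}}\ge\sqrt h/C$, we have $|b_{n^*}|\ge h^{0.6}$ with probability tending to one.

After $n^*$, the sign is preserved and $|b_{n+1}|\ge\max(|b_n|/2,\sqrt{c_{n+1}})$. Thus $|b_n|\ge h^{0.6}/2$, and $c_{n+1}/|b_n|=O(h^{0.3})$. By (3), the bound $|b_n|\le h^{1/4}$ persists through $n_2$. This proves (i) and (ii).

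During this step $(L,p,q)$ changes by $o_{\mathbb P}(1)$. Since (ii) holds conditionally on $\mathcal F_m$, the limiting sign is independent of $J$. Let $E$ be the part of $E_0$ on which the inequalities in (c) hold. Then (b) and (c) are proved, and (a) follows from (A9). □

### A.5. *Proof of Theorem 4.2*

*Diffusion segments.* Start either at time zero or from convergent states of the kind produced on $E$ by Proposition A.3. Localize so that $(L,p,q)$ is bounded, and stop at the first index $n_0$ with $c_{n_0}\le h^{0.95}$.

Through $n_0$, we have $c_{n+1}-c_n=O(h)$, the sign $\iota$ of $b_n$ is constant, and $|b_n|\ge\sqrt{c_n}$. Moreover,

$$
|b_{n+1}|-\sqrt{c_{n+1}}=\frac{(|b_n|-\sqrt{c_{n+1}})^2}{2|b_n|}\le\tfrac12\big(|b_n|-\sqrt{c_n}\big)+C\sqrt h .
$$

So $b_n$ is bounded, and after $r$ steps $b_n=\iota\sqrt{c_n}+O(\sqrt h)$. For this argument only, continue beyond $n_0$ with $b_n=\iota\sqrt{c_n^+}$.

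The conditional first, second and fourth moments of $\Delta_{n+1}$ are

$$
\big(\rho\sigma b_n-\tfrac12\sigma^2(b_n^2+v_n)\big)h,\qquad \sigma^2(b_n^2+v_n)h+O(h^2),\qquad O(h^2).
$$

The local characteristics thus converge to those of (8) with $c^+$ in place of $c$, and the jumps vanish. That equation has continuous coefficients and is well posed in law. The segment therefore converges to its solution (Ethier and Kurtz 1986, Theorem 7.4.1).

By Proposition 4.1, the limit crosses $y=0$ with negative velocity. If it starts on $y=0$, it leaves with positive velocity. Hence $t_{n_0}$ and the state at $n_0$ converge, jointly with the segment, to the next lottery time and the state just before it. The hypotheses of Proposition A.3 hold there.

*Concatenation.* Fix $M$, and follow the limit until $|L|$ reaches or passes $M$. Only finitely many lotteries occur before then, and almost surely none occurs at $s_1,\dots,s_k$ or $T$.

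Both convergence statements, for diffusion segments and for passages, hold along arbitrary convergent starting states of the stated kind. Use the Markov property, Skorokhod's representation theorem and induction on the number of lotteries. This gives joint convergence of the successive segments and passages, until $|L|$ passes $M$ or a passage ends outside $E$. The passages take vanishing time. We choose $M$ and $S$ outside the countable sets at which these stopping operations fail to be almost surely continuous.

A passage ending outside $E$ corresponds to $\zeta>S$. For large $S$, except on an event of small probability, this means that $\zeta=\infty$ and $L^\circ+J_S<-M$. Both the discrete wealth and the limit wealth are then below $e^{-M}$.

Finally, (1) gives

$$
\mathbb E\big[e^{\Delta_{n+1}/2}\mid\mathcal F_n,z_n\big]=\exp\big\{h(\tfrac12\rho\sigma z_n-\tfrac18\sigma^2z_n^2)\big\}\le e^{\rho^2h/2}.
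$$

So $e^{-\rho^2t_n/2}\sqrt{x_n}$ is a supermartingale, like its counterpart for $X$. For both processes, the probability of reaching $e^M$ is $O(e^{-M/2})$. Having fallen to $e^{-M}$, they return above $e^{-M/2}$ before $T$ with probability $O(e^{-M/4})$. Let $h\to0$, then $S\to\infty$, and then $M\to\infty$. □

### A.6. *Proof of Corollary 4.3*

(a) By (8), $p$ is a continuous affine functional of the path of $L$. Shift that path by $-\varsigma A$ from time $T/2$ on. This changes $y(p_{T/2+\varepsilon})$ by $-A(|\kappa(T/2)|\varepsilon+O(\varepsilon^2))$. Taking $\varepsilon$ small and $A$ large, and smoothing the shift, we find a smooth path along which $y$ becomes negative before $T$. The same holds for all paths in a thin tube around it.

Consider (8) with $c^+$ in place of $c$. Inside the tube, its drift is bounded and its variance rate is bounded above and away from zero. By Girsanov's theorem and a time change, it stays in the tube with positive probability. Hence $\mathbb P(\tau_1<T)>0$.

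By Proposition 4.1(c), $(\log X_T)^+$ is integrable. On $\{\tau_1<T\}$, Jensen's inequality bounds the conditional expectation of $\log X_T$, given the history through the first lottery, by $\log X_{\tau_1}+\rho^2T$. In both cases of Proposition 3.1, $\mathbb EJ_\zeta=-\infty$. Hence $\mathbb E\log X_T=-\infty$.

(b) Combine (a), Proposition 3.1(b), Theorem 4.2 and the portmanteau theorem.

(c) Put $\bar\alpha=\alpha+\lambda\beta_2$ and $\gamma=\gamma_\alpha+\lambda^2\gamma_\beta$. By Appendix B,

$$
y=\frac{\bar\alpha+\lambda/2}{\pi e\lambda},\qquad \kappa=\frac{\gamma}{\pi e\lambda},\qquad \frac{d\bar\alpha_t}{dt}=\gamma\Big(\log\frac{X_t}{x_0}-t\bar\alpha_t\Big). \tag{A14}
$$

Substitute $\bar\alpha_\tau=-\lambda/2$ into (9) and apply Proposition 3.1(b).

(d) Here $\sigma^2v=\lambda$. Before $\tau_1$ we can represent the law of wealth as

$$
X_t=x_0\,\mathcal E_t\exp\big(\sqrt\lambda\,W^1_t-\lambda t/2\big),\qquad d\mathcal E_t=\mathcal E_t\big(\rho\sigma b_t\,dt+\sigma b_t\,dW^2_t\big),\qquad \mathcal E_0=1,
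$$

with independent Brownian motions $W^1$ and $W^2$. Since $\rho b_t\le0$, the stopped process $\mathcal E$ is a positive supermartingale, so it is almost surely bounded.

On $\{\tau_1=\infty\}$ we have $\bar\alpha_t>-\lambda/2$ for all $t$. Then (A14) gives

$$
-\frac\lambda2<\bar\alpha_t\le\bar\alpha_0+\gamma\Big(Ct+\sqrt\lambda\int_0^tW^1_s\,ds\Big)
$$

for a finite random $C$. This event has probability zero, because $\liminf_{t\to\infty}t^{-3/2}\int_0^tW_s^1\,ds=-\infty$ almost surely. □

## Appendix B: Coefficients of the RL Algorithms

Equation numbers preceded by "JSW" refer to Jiang *et al.* (2022). Their updates JSW (48), (B1) and (B4) have the form (3), with $y$ as in the table below. For Algorithms 1 and 3, dividing the Gaussian amount by current wealth gives a Gaussian portion with mean $b_n$ and the listed variance $v$.

| | Algorithm 1 | Algorithm 2 | Algorithm 3 |
|---|---|---|---|
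| $p$ | $(\alpha_1,\alpha_2,\beta_2)$ | $(\alpha,\beta_2)$ | $(\alpha_1,\alpha_2,\beta_2)$ |
| $\pi e\,y$ | $2\alpha_1/\lambda^2$ | $(\alpha+\lambda\beta_2+\lambda/2)/\lambda$ | $\alpha_1/(\lambda_0(T+\lambda_1))$ |
| $f(t)$ | $1+\lambda(T-t)$ | $1$ | $\big(\frac{T+\lambda_1}{t+\lambda_1}\big)^{\lambda_0}$ |
| $2\pi e^{2\beta_2+1}v$ | $1/f$ | $1$ | $1/(t+\lambda_1)$ |
| $\phi(t)$ | $(2t,1,-\lambda)$ | $(-1,-\lambda)$ | $(-f/(T+\lambda_1),f',f')$ |
| $\pi e\,\kappa$ | $-4\gamma_\alpha tf/\lambda^2$ | $(\gamma_\alpha+\lambda^2\gamma_\beta)/\lambda$ | $\gamma_\alpha f^2/(\lambda_0(T+\lambda_1)^2)$ |

The parameter $\alpha_3$ of Algorithm 3 cancels from the TD error and plays no role.

In the gradients JSW (55)–(57), (B2)–(B3) and (B6)–(B8), the TD error $\varepsilon_j$ of period $j$ satisfies

$$
h\,\varepsilon_j(p)=f(t_{j+1})\Delta_{j+1}+h\,(k_jL_j+l_j+\phi_j\cdot p).
$$

The deterministic coefficients $k_j$, $l_j$ and $\phi_j$ are within $O(h)$ of smooth functions of $t_j$. The limit of $\phi_j$ is the function $\phi$ in the table.

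At date $t_n$, the gradient is summed over the periods observed so far. Let $\Gamma$ be the diagonal matrix with entries $\gamma_\alpha$ for the value parameters and $\gamma_\beta$ for $\beta_2$. The gradient step is $p_n=p_{n-1}+hq_n$, where

$$
q_n=-\Gamma\sum_{j<n}\phi_j\,h\,\varepsilon_j(p_{n-1}).
$$

Subtracting this from the same formula at $n+1$ gives (2), with

$$
g_n=-f(t_{n+1})\,\Gamma\phi_n,\qquad 
H_n(L,p,q)=-\Gamma\Big[\phi_n(k_nL+l_n+\phi_n\cdot p)+h\sum_{j<n}\phi_j\phi_j^{\top}q\Big].
$$

Thus $g=-f\,\Gamma\phi$, and the last row of the table follows from (4).

For Algorithm 2, $k_j=l_j=0$ and the sum telescopes:

$$
q_n=\Gamma\,(1,\lambda)^{\top}\big(\log(x_n/x_0)-t_n\bar\alpha_{n-1}\big).
$$

The same identity, with $X_t$ in place of $x_n$, solves the equation for $q$ in (8) and is preserved at lotteries. This gives (A14).
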